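# Reducing Finitely Convergent Sequential Algorithms for Convex Constraints in $\mathbb R^N$ to $N+1$ Full Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Herman transform a cyclic feasibility algorithm so that it checks satisfied constraints less often. They prove that finite convergence survives if the algorithm is finitely convergent under all repetitive, or all almost cyclic, controls, and they support the gain in speed by experiments. For problem sets closed under taking subproblems, we weaken this premise and, in the convex case, prove an efficiency bound. A small change to their control retains finite convergence whenever the cyclic algorithm itself has it. For $M$ convex constraints in $\mathbb R^N$, a randomized transformation that also combines iterates needs finite convergence only on subproblems of at most $N+1$ constraints. For fixed $N$ and a deterministic original algorithm, with high probability it runs that algorithm on $O(\log M)$ such subproblems and makes $(N+1+o(1))M$ further constraint checks. The constant $N+1$ is the best possible high-probability constant for methods that query values and subgradients and never return an infeasible point.

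**Key Words and Phrases:** ART3; convex feasibility problem; finite convergence; Helly's theorem; random sampling; sequential algorithm

## 1. INTRODUCTION

Write $[m]=\{1,\dots,m\}$. A *constraint* is a function $g:\mathbb R^N\to\mathbb R$. A point $x$ *satisfies* it if $g(x)\le0$ and *violates* it otherwise. A *problem* $G$ is a set of $M\ge1$ constraints on the same $\mathbb R^N$, and a point satisfying all of them is *feasible*. A set $\mathbb G$ of problems is *closed* if it contains the nonempty subsets of each of its members.

We use the notion of a *cyclic sequential algorithm* $A$ from [Chen and Herman 2010]. A path of $A$ begins by choosing a point $x^0$, an ordering of $G$ and an admissible auxiliary parameter $H$. Step $k$ *checks* the next constraint $g^k$ in cyclic order. If it is satisfied, the check is *idle* and $x^{k+1}=x^k$. Otherwise a *correction* selects $x^{k+1}$ from a set $Z(H,k,x^k,g^k)$. As in the proof of their Theorem 4.1, these sets do not depend on which other constraints are present, and for every admissible $H$ and every $l\ge0$ there is an admissible $H'$ with

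$$Z(H',k,x,g)=Z(H,l+k,x,g)\quad\text{for all }k,x,g.\tag{1}$$

An algorithm is *finitely convergent* on $G$ if each of its paths reaches a feasible point.

Chen and Herman derive three algorithms from $A$ by changing its *control*, that is, the order of the checks.

- $A^0$ may check the constraints in any order. Its control is *repetitive* if each constraint occurs infinitely often, and *almost cyclic* if each occurs with bounded gaps.
- $A^+$ works in *rounds*, each starting with the full ordered list of constraints. The head of the list is checked. It goes to the tail after a correction and is dropped after an idle check. The round ends when the list is empty.
- $A^{++}(i_0)$, where $i_0>M$, also ends a round after $i_0+1$ checks.

Their main result, Theorem 4.3, says that $A^+$ is finitely convergent on a closed problem set if $A^0$ is finitely convergent under every repetitive control. Their Theorem 4.6 gives finite convergence of $A^{++}(i_0)$ if $A^0$ is finitely convergent under every almost cyclic control. Both premises ask for more than finite convergence of $A$, and neither conclusion bounds the cost. Later work extends the admissible controls and parameters for overrelaxed subgradient projections and cutters [Censor et al. 2011; Kolobov et al. 2021; 2022], using the particular form of those corrections.

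We ask how little can be assumed of a general $A$, and how few checks can then be guaranteed. For closed problem sets we prove the following.

1. A modification $A^\sharp$ of the control of $A^+$ is finitely convergent whenever $A$ is (Theorem 3.1). Under this premise both $A^+$ and $A^{++}$ can fail.
2. Our main result, Theorem 4.4, concerns convex constraints. A transformation $A^*$ is finitely convergent whenever $A$ is so on problems with at most $N+1$ constraints. If the choices of $A$ are fixed and it solves each such subproblem of $G$ within $t$ checks, then with probability at least $1-1/M$ the algorithm $A^*$ makes at most
$$(N+1)M+C_N\sqrt M\ln^2M+C_N\,t\ln M\tag{2}$$
checks, where $C_N$ depends only on $N$. The time that $A$ needs to converge is thus multiplied only by $\ln M$.
3. No smaller leading constant is attainable with probability tending to one by a method that queries values and subgradients and never returns an infeasible point (Theorem 5.3).

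The closest efficiency result is the algorithm of Clarkson [1995], whose two sampling stages we borrow in the simplified form of [Brise and Gärtner 2011]. It too makes about $N+1$ full passes. However, it needs exact optima of subproblems, as in [Amenta 1994], or at least the locality axiom of [Gärtner et al. 2008]: adding constraints that the current solution satisfies must not change the set of violated constraints. A sequential algorithm need not obey this axiom, because a constraint that holds at the end of a path may still deflect the path. Avis and Houle [1995] do work with arbitrary feasible points of $N+1$ constraints, and request $O(M^{N+1})$ of them.

We also use the compression argument of [Littlestone and Warmuth 1986]. Reweighting is combined with a Helly-type number in [Kane et al. 2019], under a bound on the VC dimension that general convex constraints lack. Radon points are used to improve approximate centerpoints in [Clarkson et al. 1996]. Our contribution to this line is to reach $N+1$ passes with no objective function, locality or VC bound, and to prove the matching lower bound.

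## 2. ILLUSTRATIVE EXAMPLES

### 2.1 ART3 and MCSP

The constraints of ART3 [Herman 1975] describe hyperslabs with full-dimensional intersection. A point at distance $v>0$ from a slab of half-width $w$ is moved perpendicularly towards it by $v+\min(v,w)$. For $v\le w$ this is the reflection in the nearer bounding hyperplane.

The constraints of MCSP [De Pierro and Iusem 1988] are convex and are all negative at some point. With relaxation parameter one, which is the case we use, a correction is

$$x^{k+1}=x^k-\frac{g^k(x^k)+\varepsilon_k}{\|\xi\|^2}\,\xi,\qquad \xi\in\partial g^k(x^k),$$

where $\varepsilon_k$ decreases to zero and $\sum\varepsilon_k=\infty$. Both algorithms are finitely convergent, and both problem sets are closed.

### 2.2 Dropping Constraints May Save Nothing

Let $\lambda_1,\lambda_2,\lambda_3$ be barycentric coordinates for an equilateral triangle, with indices modulo 3, and let $n\ge1$ be an integer. Apply ART3 to the slabs $0\le\lambda_i\le2n$, starting from $(n+\frac12,\frac12,-n)$. Reflection in side $i$ negates $\lambda_i$ and adds its old value to the other two coordinates. It therefore turns the pattern

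$$(\lambda_{i+1},\lambda_{i-1},\lambda_i)=(a+\tfrac12,\tfrac12,-a)$$

into the same pattern with $i-1$ and $a-\frac12$ in place of $i$ and $a$. Exactly one slab is violated at a time, and feasibility takes $2n$ corrections, in the order $3,2,1,3,2,1,\dots$.

Append to the list $1,2,3$ another $M-3$ slabs that contain the triangle and these iterates. The successive cycles of ART3, and the successive rounds of ART3$^+$ and ART3$^{++}$, make the corrections $(3),(2),(1,3),(2),(1,3),\dots$. Each of the three thus needs at least $(n-1)M$ checks.

On a subproblem, ART3 follows an initial part of the same sequence of points, so $t\le3(2n+1)$. For $n=\lceil\sqrt M\rceil$, the bound (2) is $(3+o(1))M$, against at least $(1-o(1))M^{3/2}$.

### 2.3 Dropping Constraints May Destroy Convergence

Let $\gamma_1,\gamma_2$ be the coordinate functions on $\mathbb R^2$, and let $\mathbb G$ consist of the nonempty subsets of $\{\gamma_1,\gamma_2\}$. Define four special corrections,

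$$(0,1)\xrightarrow{\gamma_2}(2,1)\xrightarrow{\gamma_2}(2,0)\xrightarrow{\gamma_1}(1,0)\xrightarrow{\gamma_1}(0,1),$$

and let every other correction lead to the origin. A path with infinitely many corrections must follow this loop, which needs both constraints. But cyclic control checks $\gamma_1$ on arrival at $(2,1)$ and so leaves the loop. Hence $A$ is finitely convergent on $\mathbb G$.

Started at $(0,1)$ with the order $\gamma_1,\gamma_2$, the algorithm $A^+$ follows the loop forever, making two corrections and four checks per round. So does $A^{++}(i_0)$ for every $i_0>2$.

## 3. TWO BASIC IDEAS

The first idea, in the spirit of the usual working-set methods, is to stop dropping a constraint that keeps coming back. Fix an integer $c\ge1$, and call a constraint *protected* once it has caused $c$ corrections. Obtain $A^\sharp(c)$ from $A^+$ by two changes.

- After an idle check, a protected constraint goes to the tail of the list instead of being dropped.
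- A round ends as soon as every constraint still on the list has had an idle check in this round with no correction after it.

Until some constraint becomes protected, $A^\sharp(c)$ behaves exactly like $A^+$.

**THEOREM 3.1.** *Let $A$ be a finitely convergent cyclic sequential algorithm on a closed problem set $\mathbb G$. For every $c\ge1$, $A^\sharp(c)$ is finitely convergent on $\mathbb G$. On a path on which $m$ different constraints cause corrections, at most $cm$ rounds contain a correction.*

PROOF. Suppose that a round never ends. Its list can only shrink, so from some step on the list has a fixed nonempty set $W$ of members, and every step moves the head to the tail. By (1), the continuation is a path of $A$ on $W\in\mathbb G$. Eventually all its checks are idle, and after $|W|$ of them the round ends. This contradiction shows that all rounds are finite.

A constraint is on the list when it becomes protected, and it is never dropped afterwards. Hence all protected constraints are satisfied at the end of each round. The first correction of any round is therefore caused by an unprotected constraint. There are at most $cm\le cM$ such corrections. A round with no correction checks all of $G$ at one point, which is then feasible. ∎

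The second idea bounds the number of full passes by the dimension. Given $x_1,\dots,x_{N+2}\in\mathbb R^N$, choose numbers $a_j$, not all zero, with $\sum a_j=0$ and $\sum a_jx_j=0$. We call $\sum|a_j|x_j/\sum|a_j|$ a *Radon point* of the $x_j$. The following is the key step in Radon's proof of Helly's theorem.

**LEMMA 3.2.** *A convex constraint that is violated by $x_j$ for at most one $j$ is satisfied by every Radon point of $x_1,\dots,x_{N+2}$.*

PROOF. The Radon point is a convex combination of the $x_j$ with $a_j>0$, and also of those with $a_j<0$. All points in one of these two groups satisfy the constraint. ∎

Suppose, then, that each new point satisfies all the constraints that its predecessors violated. After $N+1$ full passes we can form $N+2$ such points, and their Radon point is feasible, even if none of them is close to feasible. It remains to produce these points cheaply.

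## 4. A TRANSFORMATION WITH PROVEN EFFICIENCY

In this section $G$ consists of $M\ge2$ convex constraints, $h=N+1$, and $A$ is finitely convergent on every nonempty $J\subseteq G$ with $|J|\le h$. A *run* on $J$ executes $A$ until $|J|$ consecutive checks are idle. It returns a point $y(J)$ that is feasible for $J$.

For the cost estimates we assume that *the choices of $A$ are fixed*: $x^0$, $H$, the ordering of $G$ and a deterministic rule for selecting corrections are set in advance. Then $y(J)$ is a function of $J$, and the set $Y$ of all these points has at most $M^h$ elements. Let $t$ be the largest number of checks in a run, and let $V(x)$ be the set of constraints of $G$ violated by $x$.

For a finite $X\subset\mathbb R^N$, let $X^\vee$ be the set of points $v$ such that

$$\{v\}=E_1\cap\dots\cap E_N,$$

where each $E_i$ is the affine hull of $N$ points of $X$, repetitions allowed. This operation is monotone, and

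$$X\subseteq X^\vee,\qquad |X^\vee|\le|X|^{N^2}.\tag{3}$$

**LEMMA 4.1.** *Let $\emptyset\ne F\subseteq G$, and suppose that any $h$ or fewer constraints of $F$ are satisfied by a common point of $X$. Put $K_g=\operatorname{conv}\{x\in X:g(x)\le0\}$. Then $\bigcap_{g\in F}K_g$ contains a point of $X^\vee$, and any such point is feasible for $F$.*

PROOF. Helly's theorem says that finitely many convex sets in $\mathbb R^N$ have a common point if any $N+1$ or fewer of them do. So the intersection is nonempty. It is compact, and hence has an extreme point $v$.

Let $E_g$ be the affine hull of the face of $K_g$ that has $v$ in its relative interior. If $\bigcap E_g$ contained a line through $v$, a short segment centered at $v$ would lie in every $K_g$. Therefore $\bigcap E_g=\{v\}$. Starting from $\mathbb R^N$, intersect successively with flats $E_g$ that lower the dimension. At most $N$ of them suffice to reach $\{v\}$. Each is a proper flat spanned by points of $X$, so at most $N$ such points span it. Thus $v\in X^\vee$. Feasibility follows from convexity. ∎

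Under the hypothesis of the lemma, $\mathrm{Merge}(X,F)$ checks all of $F$ at all of $X$ and returns the lexicographically first point of $X^\vee\cap\bigcap K_g$.

The procedure $\mathrm{Small}(S)$ runs $A$ on every nonempty $J\subseteq S$ with $|J|\le h$ and returns $\mathrm{Merge}(X,S)$, where $X$ is the set of results. Its output is feasible for $S$. It makes at most $|S|^h$ runs and $|S|^{h+1}$ other checks.

The purpose of returning a point of $X^\vee$ is that it can be described by only $b=hN^2$ constraints, however $A$ behaves. Let $r=r(N)$ be the least integer greater than $b$ with

$$r^b\Bigl(1-\frac1{6h}\Bigr)^{r-b}\le\frac1{6h}.\tag{4}$$

**LEMMA 4.2.** *Let the choices of $A$ be fixed. If $S$ consists of $r$ independent draws from a distribution $\mu$ on $G$, and $z=\mathrm{Small}(S)$, then $\mathbb E\,\mu(V(z))\le1/(3h)$.*

PROOF. Call a sequence of $b$ positions in $[r]$ a *description*. Read it as $N^2$ groups of $h$ positions. The draws in each group form a set $J$ and so determine a point $y(J)$. Read these points as $N$ groups of $N$, spanning $N$ flats. If the flats meet in a single point, that is the point described. By construction, $z$ has a description and satisfies all the draws.

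Fix a description and condition on the draws at its positions. This determines the point $v$ described, if there is one, and leaves at least $r-b$ independent draws. If $\mu(V(v))>1/(6h)$, then $v$ satisfies all of these with probability at most $(1-1/(6h))^{r-b}$. There are $r^b$ descriptions, so by (4) the event $\mu(V(z))>1/(6h)$ has probability at most $1/(6h)$. The claim follows. ∎

Put $T=\lceil3h(h+3)\ln M\rceil$. For nonempty $F\subseteq G$, the procedure $\mathrm{Medium}(F)$ is the following.

1. Give every constraint of $F$ weight 1.
2. For $i=1,\dots,T$:
   - let $S$ consist of $r$ independent draws from $F$, with probabilities proportional to the weights;
   - $z_i\leftarrow\mathrm{Small}(S)$;
   - check all of $F$ at $z_i$, and double the weights of the violated constraints.
3. If every weight was doubled fewer than $T/h$ times, return $\mathrm{Merge}(\{z_1,\dots,z_T\},F)$.
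4. Otherwise return $\mathrm{Small}(F)$.

**LEMMA 4.3.** *$\mathrm{Medium}(F)$ always returns a point feasible for $F$. If the choices of $A$ are fixed, this point lies in $Y^{\vee\vee}$, and line 4 is reached with probability at most $M^{-h-2}$.*

PROOF. Under the condition of line 3, any $h$ or fewer constraints exclude fewer than $T$ indices $i$ between them. Lemma 4.1 therefore applies. The output of line 4 is also feasible. Outputs of Small lie in $Y^\vee$, so in both cases the result lies in $Y^{\vee\vee}$.

By Lemma 4.2, each iteration multiplies the total weight by a factor whose conditional expectation is at most $1+1/(3h)$. The final total weight thus has expectation at most $Me^{T/(3h)}$. Line 4 is reached only if that weight is at least $2^{T/h}$. Since $\ln2>2/3$, Markov's inequality bounds the probability of this by $Me^{-T/(3h)}\le M^{-h-2}$. ∎

Put $d=hN^4$ and $s=\lceil(d+h+2)\sqrt M\ln M\rceil$. The transformed algorithm $A^*$ is the following.

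1. $W\leftarrow\emptyset$.
2. For $j=1,\dots,N+1$:
   - let $S_j$ consist of $s$ independent uniform draws from $G$;
   - $x_j\leftarrow\mathrm{Medium}(W\cup S_j)$;
   - check all of $G$ at $x_j$, and return $x_j$ if it is feasible;
   - $W\leftarrow W\cup V(x_j)$.
3. $x_{N+2}\leftarrow\mathrm{Medium}(W)$.
4. Return a Radon point of $x_1,\dots,x_{N+2}$.

**THEOREM 4.4.** *Let $\mathbb G$ be a closed problem set with convex constraints. Let $A$ be a cyclic sequential algorithm that is finitely convergent on each problem of $\mathbb G$ having at most $N+1$ constraints, $N$ being the dimension of that problem. Let $G\in\mathbb G$ have $M\ge2$ constraints on $\mathbb R^N$.*

*(a) Every path of $A^*$ stops and returns a point feasible for $G$.*

*(b) Suppose that the choices of $A$ are fixed. With probability at least $1-1/M$, and also in expectation, $A^*$ makes at most $C_N\ln M$ runs, each on at most $N+1$ constraints, and at most*
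$$(N+1)M+C_N\sqrt M\ln^2M$$
*checks outside these runs. Here $C_N$ depends only on $N$. In particular, the total number of checks is bounded by (2).*

PROOF. (a) All loops have bounded length and every run is finite, so $A^*$ stops. A point returned in line 2 is feasible. Otherwise, a constraint violated by $x_j$ with $j\le N+1$ enters $W$, and by Lemma 4.3 all later points satisfy it. So each constraint is violated by $x_j$ for at most one $j\in[N+2]$, and Lemma 3.2 applies.

(b) The set $Y^{\vee\vee}$ does not depend on the samples, and by (3) it has at most $M^d$ elements. A given point that violates more than $\sqrt M$ constraints satisfies all of $S_j$ with probability at most $e^{-s/\sqrt M}\le M^{-d-h-2}$. Hence, except with probability $M^{-h-2}$, every point of $Y^{\vee\vee}$ that satisfies $S_j$ violates at most $\sqrt M$ constraints. By Lemma 4.3, $x_j$ is such a point.

There are at most $h$ samples $S_j$ and $h+1$ calls of Medium. Outside an event of probability at most

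$$(2h+1)M^{-h-2}\le1/M,$$

every call of Medium therefore has $|F|\le s+h\sqrt M$ and avoids its line 4. Such a call makes at most $Tr^h$ runs and $Tr^{h+1}+2T|F|$ other checks. The only remaining checks are those of the full passes, of which there are at most $hM$. This proves the bounds with the stated probability.

On every path there are $O_N(M^h)$ runs and $O_N(M^{h+1})$ other checks. The exceptional event thus contributes $O_N(1)$ to each expectation. ∎

The merges hide no large arithmetic cost for fixed $N$. One can enumerate $X^\vee$ and test membership in $K_g$ by trying all simplices spanned by points of $X$ that satisfy $g$. Outside the exceptional event this takes $\sqrt M(\log M)^{O_N(1)}$ operations in all.

To apply the theorem to ART3 and MCSP, we need only that $t$ is bounded independently of $M$. We make no attempt at a sharp bound. The induction for ART3 is in the spirit of the collision estimates of [Burago et al. 1998].

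**LEMMA 4.5.** *(a) For ART3, suppose that the feasible set contains the ball of radius $\rho$ about $z$, and that $\|x^0-z\|\le\kappa\rho$ with $\kappa\ge1$. Then $t$ is bounded in terms of $N$ and $\kappa$.*

*(b) For MCSP, suppose that all constraints are $\Lambda$-Lipschitz and satisfy $g(z)\le-\delta<0$, that $\|x^0-z\|\le R$, and that $\varepsilon_0\le\delta$. Then $t$ is bounded in terms of $N,\Lambda,\delta,R$ and $(\varepsilon_k)$.*

PROOF. (a) Scale so that $\rho=1$. A correction at distance $v$ from the slab has length $\sigma\le2v$, so it lowers $\|x-z\|^2$ by at least $2\sigma(v+1)-\sigma^2\ge2\sigma$. The iterates thus stay within $\kappa$ of $z$, and the total length of the corrections is at most $\kappa^2/2$. A correction that is not a reflection has $\sigma>2$, so there are at most $\kappa^2/4$ of those.

Let $B=\lfloor32\kappa^2\rfloor+1$. We claim that a string of successive corrections, all of them reflections and using at most $p$ hyperplanes, has fewer than $B^p$ terms. This is clear for $p=0$. Assume it for $p-1$, and suppose that a string has $B^p$ terms and total length $L>0$. Cut it into $B$ blocks of $B^{p-1}$ terms. Each block uses all $p$ hyperplanes. The first point $y$ of a block of least total length is therefore within $\epsilon=L/B<1/2$ of each hyperplane.

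A reflection of length $\sigma$ then changes $\|x-y\|^2$ by at most $2\epsilon\sigma$, so both ends of the string are within $\sqrt{2\epsilon L}$ of $y$. The affine function $\|x-z\|^2-\|x-y\|^2$ has gradient of norm at most $2\kappa$, and it falls by at least $2(1-\epsilon)L\ge L$ along the string. Hence

$$L\le4\kappa\sqrt{2\epsilon L}=4\kappa L\sqrt{2/B}<L,$$

a contradiction. So a run has at most $(\kappa^2/4+1)B^{2h}$ corrections, and it never has more than $h$ idle checks in a row.

(b) At a correction, $\langle\xi,x^k-z\rangle\ge g^k(x^k)+\delta\ge g^k(x^k)+\varepsilon_k$. Expanding the square shows that $\|x-z\|^2$ falls by at least $\delta\varepsilon_k/\Lambda^2$. If a run has more than $nh$ checks, each of its first $n$ groups of $h$ checks contains a correction, so $\sum_{i=1}^n\varepsilon_{ih}\le\Lambda^2R^2/\delta$. The series diverges because $(\varepsilon_k)$ is monotone with infinite sum. This bounds $n$. ∎

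**COROLLARY 4.6.** *Fix $N$, the other quantities in the relevant part of Lemma 4.5, and the choices of the algorithm. With probability at least $1-1/M$, ART3$^*$ and MCSP$^*$ find a feasible point with $O(\log M)$ corrections and $(N+1)M+O(\sqrt M\log^2M)$ checks in total.*

## 5. LIMITS ON FURTHER IMPROVEMENT

### 5.1 Changing Only the Control

Unlike $A^\sharp$, the algorithm $A^*$ restarts $A$ and combines its outputs. Some step beyond a change of control is necessary.

**PROPOSITION 5.1.** *For every $M$ there are $M$ affine constraints on $\mathbb R^2$ and an algorithm $A$ with $t\le12$ such that $A^0$ is finitely convergent under repetitive control on every subproblem, and the following holds. If the constraints are listed in uniformly random order, any control that learns only which of its checks are idle needs more than $M^2/4$ checks on average.*

PROOF. Take distinct points $p_0,\dots,p_{M-1}$ on the unit circle, put $p_M=0$, and start at $p_0$. For $j<M$, let $g_j$ be affine, positive at $p_j$ and negative at all other $p_i$. A correction at $p_j$ leads to $p_{j+1}$, and a correction elsewhere leads to $0$. No path has more than $M$ corrections, and a run on at most three constraints has at most three.

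On arrival at $p_j$, the constraints $g_j,\dots,g_{M-1}$ have produced only idle checks. So $g_j$ is equally likely to be at any of their $M-j$ positions, and finding it takes at least $(M-j+1)/2$ checks on average. The sum over $j$ is $M(M+3)/4$. ∎

### 5.2 The Number of Checks

Consider a possibly randomized method that has access to a list $g_1,\dots,g_M$ of convex functions only through *queries* $(i,x)$, answered by $g_i(x)$ and $\partial g_i(x)$. It stops only by returning a point. Call it *sound* if any point it returns is feasible, on every such list and for all its random choices. In particular, it may not stop on an infeasible list. MCSP$^*$ is sound and uses one query per check.

As in the lower bounds of [Nemirovsky and Yudin 1983], we exploit the locality of the answers. We shall hide $N$ constraints so that each is unlikely to be noticed before the previous one is found.

**LEMMA 5.2.** *Let $P\subset\mathbb R^N$ be a polytope, $D=\operatorname{dist}(\cdot,P)$, and $E$ a nonempty face of $P$, possibly $P$ itself. Let $\psi$ be convex and Lipschitz, and let $U$ be an open set containing $\{x\in E:\psi(x)\ge0\}$. There is a convex Lipschitz $f\ge D$ that agrees with $D$ near every point outside $U$ and that, on $E$, is positive exactly where $\psi$ is.*

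PROOF. Let $\phi$ be affine and nonnegative on $P$, with $E$ as its zero set in $P$. The compact sets $\{x\in P\setminus U:\psi(x)\ge L\phi(x)\}$ shrink as $L$ grows and have empty intersection. So for some $L$ the function $\chi=\psi-L\phi$ is negative on $P\setminus U$.

The closed sets $\{x\notin U:\epsilon\chi(x)\ge D(x)\}$ are bounded for small $\epsilon>0$, shrink as $\epsilon\downarrow0$, and have empty intersection. So one of them is empty. For that $\epsilon$, take $f=\max(D,\epsilon\chi)$. ∎

**THEOREM 5.3.** *For every $N\ge1$ and $0<\eta<1$ there are positive $p,\Lambda,\delta,R$ such that, for all large $M$, there is a random list of $M$ distinct convex $\Lambda$-Lipschitz constraints on $\mathbb R^N$ with the following properties.*

- *There is always a point $z$ with $\|z\|\le R$ at which all the constraints are at most $-\delta$.*
- *Every sound method makes at least $(N+1-\eta)M$ queries with probability at least $p$, and at least $(N/2+1-\eta)M$ queries in expectation.*

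PROOF. Put $\theta=\eta/(4N)$ and $\beta=\min\{\theta^N/2,\ \eta/(4(N+1))\}$. Choose an integer $q\ge2$ so large that, for all large $M$,

$$\frac{N^2}M+\frac{N(N+1)}{q\theta}+\frac{N^2(N+1)}q\le\beta.\tag{5}$$

*A tree of faces.* We construct a polytope $P\subset\mathbb R^N$ and sets $P_u$, indexed by the words $u$ of length at most $N$ over $[q]$, such that:

- $P_\emptyset=P$, and for $|u|<N$ the sets $P_{u1},\dots,P_{uq}$ are disjoint subsets of $P_u$;
- $P_u$ is a face of $P$ for $|u|<N$, a segment for $|u|=N-1$, and a single point $z_u$ for $|u|=N$.

For $N=1$, mark $q$ points on a segment. For $N>1$, take distinct unit vectors $e_1,\dots,e_q$. In each hyperplane $\langle e_a,x\rangle=1$ place a similar copy of the configuration for $N-1$, so close to $e_a$ that $\langle e_{a'},x\rangle<1$ on it for $a'\ne a$. The copies are disjoint faces of their convex hull, which we take as $P$.

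Let $\rho>0$ be less than half of every distance between sets $P_{ua}$ and $P_{ua'}$ with $a\neq a'$. Put $U_\emptyset=\mathbb R^N$, and otherwise let $U_u$ be the open $\rho$-neighborhood of $P_u$. Then $U_{u1},\dots,U_{uq}$ are disjoint subsets of $U_u$.

*The functions.* For each nonempty word $ua$, let $f_{ua}$ be given by Lemma 5.2 with $E=P_u$, $\psi=\operatorname{dist}(\cdot,P_{ua})$ and $U=U_u$. Its zero set within $P_u$ is $P_{ua}$. From now on $u$ has length $N$, and $u|j$ is its prefix of length $j$. Since $f_{u|1}\ge D$, the only common zero of $f_{u|1},\dots,f_{u|N}$ is $z_u$.

Let $E=P_{u|N-1}$, let $e$ be a unit vector along this segment, and put $\tau(x)=\langle e,x-z_u\rangle$. The open sets

$$U_u^\pm=\{x:\operatorname{dist}(x,E)<\rho/2,\ \pm\tau(x)>-\rho/2\}$$

satisfy

$$U_u^\pm\subseteq U_{u|N-1},\qquad U_u^+\cap U_u^-\subseteq U_u.\tag{6}$$

Lemma 5.2 with $\psi=\pm\tau+\rho/4$ gives functions $f_u^\pm$ that are positive at $z_u$ and agree with $D$ near every point outside $U_u^\pm$. By compactness there is a $\delta>0$ such that, for all $u$ and $x$,

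$$\max_{j\in[N]} f_{u|j}(x)\le\delta\quad\Longrightarrow\quad f_u^+(x)>\delta\ \text{ and }\ f_u^-(x)>\delta.\tag{7}$$

*The random list.* Choose $u\in[q]^N$ and $i_1,\dots,i_N\in[M]$ independently and uniformly. Every entry of the list $G_0$ is $D-\delta$, and $G_j$ is obtained from $G_{j-1}$ by placing $f_{u|j}-\delta$ in position $i_j$. Finally, in all these lists multiply entry $i$ by $1+i/M$.

The input is $G_N$. Its $i$th entry equals $-(1+i/M)\delta$ at $z_u$, so its entries are distinct. The construction uses multiples of finitely many functions, which gives $\Lambda$ and $R$ independent of $M$.

*An exceptional event.* Fix the random choices of the method, and put $K=(N+1)M$. For $j\in[N]$, let $\Pi_j$ be its first $K$ queries on $G_{j-1}$, or all of them if there are fewer. This sequence depends only on $u|j-1$ and $i_1,\dots,i_{j-1}$.

Order $[M]$ by the time at which each index is first queried in $\Pi_j$ at a point of $U_{u|j-1}$. Indices with no such query come last, in their natural order. Let $\nu_j$ be the rank of $i_j$. Then $\nu_1,\dots,\nu_N$ are independent and uniform on $[M]$.

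Let $B_j$ be the set of indices queried in $\Pi_j$ at a point of $U_{u|j}$. The $j$th letter of $u$ is independent of $\Pi_j$ and selects one of $q$ disjoint regions, so $\mathbb E|B_j|\le K/q$. Also, $i_k$ is independent of $B_j$ for $k>j$. By (5), outside an event of probability at most $\beta$,

$$\text{the }i_j\text{ are distinct},\qquad |B_j|\le\theta M\ \text{ for all }j,\qquad i_k\notin B_j\ \text{ for all }k>j.\tag{8}$$

*Counting queries.* We show that, under (8), the number $Q$ of queries on $G_N$ satisfies

$$Q\ge M+\sum_{j=1}^N\nu_j-N\theta M-N(N+2).\tag{9}$$

This is clear if $Q>K$, so suppose that the method returns a point after at most $K$ queries. Call the $M-N$ indices other than the $i_j$ *ordinary*. Every ordinary index has been queried in $U_u^+$ and in $U_u^-$. Otherwise we could replace its entry by the corresponding multiple of $f_u^+-\delta$ or $f_u^--\delta$ without changing any answer. By (7) the returned point would violate the new entry, contrary to soundness.

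The *level* of a query $(i,x)$ is the largest $j$ with $x\in U_{u|j}$. Fix $j\in[N]$. For $k>j$, the function $f_{u|k}$ agrees with $D$ near every point outside $U_{u|j}$, and $i_k\notin B_j$. Hence $G_{j-1}$ and $G_N$ give the same answer to every query of $\Pi_j$, except possibly to queries $(i_j,x)$ with $x\in U_{u|j-1}$.

If $\Pi_j$ has such a query, the two executions agree up to the first one, and by then $\nu_j-1$ indices have been queried in $U_{u|j-1}$. If it has none, the execution on $G_N$ is $\Pi_j$, and by (6) all $M-N$ ordinary indices are queried in $U_{u|j-1}$. In either case, after discarding $B_j$, at least $\nu_j-N-\theta M$ indices have a query of level exactly $j-1$ in the execution on $G_N$.

Every ordinary index has a query of level at least $N-1$. If it has one of level exactly $N-1$, it has a second of level at least $N-1$, because by (6) the first cannot lie in both $U_u^+$ and $U_u^-$. So there are at least $(M-N)+(\nu_N-2N-\theta M)$ queries of level at least $N-1$. Adding the levels $0,\dots,N-2$ gives (9).

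*Conclusion.* Take $M\ge2N(N+2)/\eta$. With probability at least $\theta^N-\beta\ge\theta^N/2=:p$, condition (8) holds and all $\nu_j>(1-\theta)M$. Then (9) gives $Q\ge(N+1-\eta)M$. Moreover,

$$\mathbb E\,Q\ge M+\frac{NM}2-N\theta M-N(N+2)-\beta K\ge\Bigl(\frac N2+1-\eta\Bigr)M.$$

Averaging over the random choices of the method completes the proof. ∎

Corollary 4.6 applies to these very problems, with $x^0=0$ and $\varepsilon_k=\delta/(k+1)$. Hence $N+1$ is exactly the least constant $C$ for which sound methods achieve $(C+o(1))M$ queries, with probability tending to one, for every fixed $\Lambda,\delta,R$.

### 5.3 The Number of Runs

Outside its runs, $A^*$ uses only whether each check is idle. Under this restriction the order $\log M$ for the number of runs cannot be lowered in general, even if a run discloses its constraints completely. The problems used here are not uniformly well conditioned.

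**PROPOSITION 5.4.** *Let $M\ge2$. Suppose that a method makes at most $Q$ checks with yes-or-no answers, and may read at most $n$ constraints in full. If it finds a feasible point with probability at least $1/2$ on every list of $M$ hyperslabs in $\mathbb R^N$ with full-dimensional intersection, then $n\ge\frac14\ln M$, whatever the finite value of $Q$.*

PROOF. Put $q=4(Q+1)$ and $I_0=[0,1]$. Choose $I_{k+1}$ uniformly among $q$ prescribed disjoint nondegenerate closed subintervals of $I_k$. The slab of *rank* $k\in[M]$ consists of the points whose first coordinate lies in $I_k$. List the slabs in uniformly random order.

Consider a modified experiment in which $k$ is the largest rank read so far, initially zero. The slabs of rank at most $k$ and their positions are disclosed, and all checks of other slabs are answered "violated". Given the history, if $k<M$, the remaining ranks are in uniformly random order and $I_{k+1}$ is uniform among its $q$ candidates. So the probability that some checked or returned point lies in the slab of rank $k+1$, for the current $k$, is at most $(Q+1)/q=1/4$. Outside this event all answers are true, and success requires $k=M$.

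Reading an undisclosed slab replaces $m=M-k$ by a uniform element of $\{0,\dots,m-1\}$. This lowers $\sum_{i\le m}1/i$ by exactly 1 in expectation. By Markov's inequality, $m$ reaches zero with probability at most $n/\ln M$. Hence $1/2\le1/4+n/\ln M$. ∎

## 6. CONCLUSIONS

On closed problem sets, finite convergence of the cyclic algorithm is enough to justify a control that drops satisfied constraints. For convex constraints, finite convergence on subproblems of at most $N+1$ constraints is enough for $A^*$. In fixed dimension, when the original algorithm is deterministic and these subproblems have bounded cost, $A^*$ makes $(N+1+o(1))M$ checks with high probability. No sound query method has a smaller high-probability constant.

Two limitations remain. For the expected number of checks, we have only placed the best constant between $N/2+1$ and $N+1$. Also, our $C_N$ grows like $N^{O(N)}$, so the bound for $A^*$ is informative only when $M$ is much larger than $N$. It does not cover the imaging experiments of Chen and Herman, in which the two are comparable. Theorem 3.1 has no such restriction.
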